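\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem,titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}[block]{\normalfont\normalsize\centering}{\thesection.}{0.55em}{}
\titleformat{\subsection}[block]{\normalfont\itshape\centering}{\Alph{subsection}.}{0.55em}{}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
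\newcommand{\one}{\mathbf 1}
\newcommand{\pb}{\bar p}
\newcommand{\zb}{\bar z}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Rul}{\mathcal R}
\newcommand{\clip}{\operatorname{clip}_{[0,1]}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
{\noindent\footnotesize\itshape Working Paper\hfill January 2027\par}
\vspace*{0.4in}
\begin{center}
{\Large Real-Time Settlement and Chordal Financial Networks:\\[2pt]
When Paying First Rules Out a Freeze\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.15in}
\begin{center}\begin{minipage}{0.88\textwidth}\itshape\noindent
A bank that pays first may induce others to follow. We ask when this removes the self-fulfilling freezes of simultaneous settlement. Banks make irrevocable payments from finite menus over several rounds, have intraday credit and bear a positive cost of delay. Full payment is assumed to be a static equilibrium. When links are reciprocal and banks see only their own receipts, enough rounds guarantee full payment in every sequential equilibrium, for all such balance sheets, exactly when the network is chordal. On every other reciprocal network, some balance sheets sustain a freeze at every horizon, however finely payments can be split. For a guarantee that also covers indivisible payments, we find the exact number of rounds these networks need, and an exact test for all directed networks and all patterns of bilateral observation. The least monitoring capacity per bank that secures this guarantee on a reciprocal network is its treewidth. One public bit per round suffices on every network, even without credit, if full settlement is feasible and there are enough rounds.
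\end{minipage}\end{center}
\begin{center}\begin{minipage}{0.88\textwidth}
{\small\noindent\textit{(JEL C72, C73, D82, D85, E42, G21)}\par}
\vspace{3pt}
{\footnotesize\noindent\textit{Keywords:} financial networks; real-time settlement; coordination failure; monotone games; chordal graphs; disclosure.\par}
\end{minipage}\end{center}

\section{Introduction}\label{sec:intro}
When full settlement is an equilibrium, no bank gains from a payment freeze. \citet{ElKaissi2026a} shows that precautionary reserve demand can nevertheless sustain one, and that bank-level totals, cash and reserve parameters decide whether a complete freeze coexists with full payment. Banks in that model move once and simultaneously. In a real-time settlement system, a payment is final when sent and its recipient can answer within the same window. A bank can therefore try to end a freeze by paying first. We study whether latent fragility survives this option.

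If all payments were public, backward induction would settle the matter. The last bank pays once the others have, so the last but one can safely pay, and so on. Payments are not public. A bank sees what it receives, but not what its debtors receive. Its willingness to lead depends on what its followers will know about banks further away.

Our main result identifies the networks on which this local information is enough. Suppose that links run in both directions, intraday credit is available, delay has some cost and full payment is a static equilibrium. A network is \emph{chordal} if every cycle of four or more banks has a link between two nonconsecutive members. On a chordal network with enough rounds, every bank pays in full in the first round of every sequential equilibrium. This holds however strongly reserves respond to missed receipts. On any other network, and for any amounts on its links, there are cash and reserve parameters under which a cycle of banks pays nothing, although each could pay everything from opening cash. Neither more rounds nor smaller instalments remove that freeze (Theorem~\ref{thm:chordal}).

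We call a network freeze-proof if full payment is guaranteed for all admissible balance sheets and all finite payment menus, including all-or-nothing payments. For this guarantee the answer is exact in two further respects. The number of rounds that a chordal network needs is its elimination height, the number of parallel steps in Gaussian elimination without fill. For an arbitrary directed network and an arbitrary specification of who observes whom, a single combinatorial obstruction decides whether any number of rounds suffices (Theorem~\ref{thm:general}). Both converses use indivisible payments.

Bank-level totals no longer decide coexistence. A fully linked core with a periphery attached only to the core is freeze-proof. So are the four-bank networks of \citet{ElKaissi2026a}. Yet a real-time version of the freeze margin shows that, with identical banks, a negative static margin and small delay costs, removing a fixed number of links per bank from a large complete network restores the complete freeze at unchanged totals.

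Disclosure can replace cash as a remedy. Bilateral disclosure is demanding: making a reciprocal network freeze-proof requires some bank to monitor at least as many banks as the treewidth of the network. A public yes-or-no report of progress after each round works on every network. It needs no credit, provided that cash on hand can complete settlement and the window is long enough (Theorem~\ref{thm:public}).

The backward induction comes from monotone games with public actions \citep{Gale1995,Gale2001}. The closest result is that of \citet{Pan2024}, who relates the number of stages needed in a weakest-link game with publicly observed irreversible actions to tree-depth. When actions are seen only locally, we find that no number of stages need suffice. \citet{ChoiEtAl2011} study monotone games on observation networks experimentally and note that they have many sequential equilibria. Cliques also support coordination in \citet{Chwe2000}, where agents communicate before a simultaneous choice, and in \citet{RosaGarciaKiss2011}, where they act in sequence. \citet{RospuskovaEtAl2026} study how network geometry limits coordination through beliefs about a fundamental. Here fundamentals are common knowledge, timing is chosen, and the same links carry payoffs and information. The graph arguments draw on elimination orderings and pursuit games \citep{FulkersonGross1965,SeymourThomas1993,HunterKreutzer2008,GrecoScarcello2008}.

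\citet{BechGarratt2003} and \citet{AfonsoShin2011} analyse intraday payment delay, and \citet{AfonsoEtAl2022} document the dependence of outgoing payments on receipts. \citet{JacksonPernoud2024} and \citet{ElKaissi2026b} remove bad network equilibria with capital and with committed liquidity.

\section{The Model}\label{sec:model}
\subsection{Obligations, reserves and static repayment}
Balance sheets and funding costs follow \citet{ElKaissi2026a}. The active banks are $\A=\{1,\ldots,n\}$. Bank $j$ owes $L_{ji}\ge0$ to bank $i\ne j$, and owes $\pb_j>0$ in total, including amounts due to outside creditors. The \emph{network} is the collection of debtor sets $D_i=\{j\in\A:L_{ji}>0\}$, with a link $j\to i$ when $j\in D_i$. Bank $j$ pays a fraction $s_j\in[0,1]$ of each obligation. With opening cash $e_i\ge0$, define receipts, missed receipts, available cash and reserves by
\[
z_i=\sum_{j\in D_i}L_{ji}s_j,\qquad \Delta_i=\zb_i-z_i,\qquad a_i=e_i+z_i,\qquad R_i=a_i-\pb_is_i,
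\]
where $\zb_i=\sum_{j\in D_i}L_{ji}$.

After the settlement window, bank $i$ faces a funding need $\kappa_iY_i$ with $\kappa_i=\omega_i+\psi_i\Delta_i$, $\omega_i>0$ and $\psi_i\ge0$. The shock $Y_i\ge0$ has finite mean. Its survival function $\bar G_i$ is continuous, equals one on $(-\infty,0]$ and is strictly decreasing on $[0,\infty)$. Uncovered needs cost $\chi_i>0$ per unit and deferred principal costs $\delta_i>0$. We add a charge $\pi_i\ge\delta_i$ on any overdraft left when the window closes. The closing payoff is
\begin{equation}\label{eq:U}
U_i(s)=-\chi_i\EE(\kappa_iY_i-R_i)^+-\delta_i\pb_i(1-s_i)-\pi_i(-R_i)^+ .
\end{equation}
It is continuous, and for $R_i\ne0$,
\begin{equation}\label{eq:slope}
\frac{\partial U_i}{\partial s_i}=\pb_i\bigl[\delta_i-\chi_i\bar G_i(R_i/\kappa_i)-\pi_i\one_{\{R_i<0\}}\bigr].
\end{equation}
Put $c_i=\bar G_i^{-1}(\delta_i/\chi_i)$ if $\delta_i<\chi_i$ and $c_i=0$ otherwise. Let $h_i=\omega_ic_i$ and $\nu_i=\psi_ic_i$. The derivative \eqref{eq:slope} has the sign of $R_i-c_i\kappa_i$. The unique static best response is therefore
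\begin{equation}\label{eq:BR}
B_i(s)=\clip\Bigl(\frac{a_i-c_i\kappa_i}{\pb_i}\Bigr),\qquad
\frac{a_i-c_i\kappa_i}{\pb_i}=g_i+\sum_{j\ne i}M_{ij}s_j,
\end{equation}
where $g_i=(e_i-h_i-\nu_i\zb_i)/\pb_i$ and $M_{ij}=(1+\nu_i)L_{ji}/\pb_i$. This is El Kaissi's repayment rule, so allowing overdrafts leaves the static equilibria unchanged. Zero payment is one of them exactly when the freeze margin $\Gamma_0=\max_ig_i$ is nonpositive. Latent fragility concerns systems in which full payment is also an equilibrium.

\begin{assumption}[Full payment is a static equilibrium]\label{ass:full}
For every bank, $e_i+\zb_i\ge\pb_i+h_i$.
\end{assumption}

The payoff \eqref{eq:U} is nondecreasing in other banks' payments, and Assumption~\ref{ass:full} says that $B_i(\one)=1$. Hence
\begin{equation}\label{eq:best}
U_i(s)\le U_i(\one)\quad\text{for all }s,\qquad\text{with equality if }s_j=1\text{ for all }j\in D_i\cup\{i\}.
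\end{equation}

\subsection{Rounds, information and equilibrium}
The window has $T$ rounds. Each bank has a finite \emph{menu} $S_i\subset[0,1]$ containing $0$ and $1$. The menu can be arbitrarily fine, and $S_i=\{0,1\}$ describes indivisible payments. Starting from $s^0=0$, banks simultaneously choose cumulative fractions $s_i^t\in S_i$ with $s_i^t\ge s_i^{t-1}$. A bank \emph{pays} in round $t$ if $s_i^t>s_i^{t-1}$, and has \emph{finished} once $s_i^t=1$.

Intraday credit allows a bank to pay ahead of its receipts. Credit is irrelevant if $e_i\ge\pb_i$, and Theorem~\ref{thm:public} removes it. Delay within the window costs $\varepsilon_i>0$ per unit, where $\varepsilon_i$ may be arbitrarily small. Bank $i$ maximises the expectation of
\begin{equation}\label{eq:payoff}
U_i(s^T)-\frac{\varepsilon_i\pb_i}{T}\sum_{t=1}^T(1-s_i^t).
\end{equation}

Before each round, bank $i$ knows its own past moves and those of a set $O_i\subseteq\A\setminus\{i\}$ of banks that it \emph{observes}. The baseline is \emph{receipts-only information}, $O_i=D_i$, since a proportional payment reveals the sender's fraction to its creditors. We allow arbitrary sets $O_i$ to cover both disclosure and limited attention. All primitives are common knowledge.

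An information set in round $t$ is a set of histories $(s^1,\ldots,s^{t-1})$ that the bank cannot distinguish. We use sequential equilibrium, with mixed strategies allowed \citep{KrepsWilson1982}. Strategies and beliefs must be \emph{consistent}, that is, a limit of completely mixed strategies and their Bayesian beliefs. Each strategy must also be optimal at every information set. The game is finite, so an equilibrium exists.

\begin{definition}[Freeze-proof network]\label{def:proof}
An \emph{economy} on a network specifies positive liabilities on its links, outside obligations, cash, funding laws, costs and menus satisfying Assumption~\ref{ass:full}. Given the observation sets, the network is \emph{freeze-proof in $T$ rounds} if, in every economy on it, every sequential equilibrium has $s^T=\one$ with probability one. It is \emph{freeze-proof} if this holds for some $T$.
\end{definition}

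\section{Real-Time Repayment and Chordal Networks}\label{sec:chordal}
\subsection{When paying first is safe}
A bank that is sure of its receipts has no reason to wait. The following condition organises that assurance. It adapts directed elimination orderings \citep{HunterKreutzer2008}.

\begin{definition}[Schedule]\label{def:schedule}
Assign each bank a level $\ell(i)\in\{1,\ldots,T\}$. Let $P_i$ be the set of banks $j\ne i$ with $\ell(j)\le\ell(i)$ that have a directed path to $i$ whose intermediate banks, if any, all have level above $\ell(i)$. The assignment is a \emph{schedule} if, for every $i$, each $j\in P_i$ has $\ell(j)<\ell(i)$ and belongs to $O_i$.
\end{definition}

Bank $i$ can count on banks at higher levels to follow it. It must verify those lower-level banks on which it or its followers depend.

\begin{proposition}[A schedule guarantees immediate settlement]\label{prop:schedule}
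If a schedule with levels in $\{1,\ldots,T\}$ exists, then in every economy and every sequential equilibrium of the $T$-round game, all banks finish in round one.
\end{proposition}

Nobody has to announce or enforce the schedule. The later rounds and the credit facility matter only off the equilibrium path. On the path, payments coincide with simultaneous full settlement and no bank ends a round overdrawn. Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{The chordal characterisation}
A network is \emph{reciprocal} if $j\in D_i$ implies $i\in D_j$. The two amounts may differ. Such a network is an undirected graph $G$, in which $D_i$ is the set of neighbours of $i$.

A \emph{layering} of $G$ assigns levels so that neighbours have different levels and the lower-level neighbours of each bank form a clique, meaning that they are pairwise linked. The \emph{elimination height} $\hgt(G)$ is the least number of levels in a layering, and is infinite if none exists. A graph is chordal exactly when its vertices can be ordered so that the earlier neighbours of each vertex form a clique \citep{FulkersonGross1965}. Thus $\hgt(G)\le n$ if $G$ is chordal and $\hgt(G)=\infty$ otherwise. The same quantity measures the depth of parallel Gaussian elimination without fill \citep{JessKees1982,Liu1989}.

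\begin{theorem}[Freeze-proof reciprocal networks are the chordal networks]\label{thm:chordal}
Let $G$ be a reciprocal network with receipts-only information.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=3pt]
\item If $G$ is chordal and $T\ge\hgt(G)$, then in every economy and every sequential equilibrium all banks finish in round one.
\item Suppose $G$ has a chordless cycle $C$ of length at least four. For any positive liabilities on its links and any outside obligations, there are cash positions $e_i>\pb_i$, funding laws and costs satisfying Assumption~\ref{ass:full} with the following property. For every $T$ and all menus, some sequential equilibrium has no payment by any bank in $C$.
\item If $T<\hgt(G)$, some economy with indivisible payments and $e_i>\pb_i$ has a sequential equilibrium in which an entire connected component of $G$ pays nothing.
\end{enumerate}
Hence $G$ is freeze-proof in $T$ rounds if and only if it is chordal and $T\ge\hgt(G)$.
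\end{theorem}

Parts (i) and (ii) show that chordality is the dividing line for each fixed choice of menus. Only the lower bound on the number of rounds uses indivisibility.

To see the obstruction, place banks $1,2,3,4$ around a square. If bank 1 pays, bank 2 still needs bank 3. If bank 2 also pays, bank 3 sees that payment but not the one before it. It can attribute the payment to an error by bank 2 and expect bank 4 to keep waiting for bank 1. Bank 3 therefore waits, so bank 2 does not follow and bank 1 does not lead. A link between banks 1 and 3 breaks this reasoning. Bank 3 can then follow bank 1 directly, knowing that banks 2 and 4 will have nothing left to wait for.

\section{Directed Networks and Persistent Freezes}\label{sec:general}
\subsection{An exact test}
In a lasting freeze, each bank must be able to believe that its own payment would not be enough.

\begin{definition}[Excuse system]\label{def:excuse}
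Let $i\in F\subseteq\A$. A set $F'\subseteq\A$ is an \emph{excuse for $i$ in $F$} if
\begin{equation}\label{eq:excuse}
i\notin F',\qquad F'\cap O_i\subseteq F,\qquad F'\cap D_i\ne\varnothing .
\end{equation}
An \emph{excuse system} is a nonempty family $\F$ of nonempty sets such that, for every $F\in\F$, each $i\in F$ has an excuse belonging to $\F$.
\end{definition}

Read $F$ as a frozen group. The excuse is another group that stays frozen without $i$, is compatible with what $i$ sees and includes one of its debtors. On the square, the four linked pairs form an excuse system.

The absence of such a system can be checked by building up assurances. A \emph{rule} is a pair $(X,i)$ with $X\subseteq O_i$, read as ``$i$ finishes once it sees that $X$ has finished''. For a set of rules $\Rul_k$, let $\cl_k(Z)$ be the smallest superset of $Z$ that contains $i$ whenever it contains $X$ for some $(X,i)\in\Rul_k$. Define
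\begin{equation}\label{eq:rules}
\Rul_0=\varnothing,\qquad
\Rul_{k+1}=\bigl\{(X,i):X\subseteq O_i,\ D_i\subseteq\cl_k(X\cup\{i\})\bigr\}.
\end{equation}
By induction the sets $\Rul_k$ increase, so $\Rul_{r+1}=\Rul_r$ for some $r\le\sum_i2^{|O_i|}$. Put $\A^*=\cl_r(\varnothing)$. The computation takes time polynomial in $n$ and $\max_i2^{|O_i|}$.

\begin{theorem}[Exact test for any network and any observation sets]\label{thm:general}
The following statements are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item the network is freeze-proof;
\item there is no excuse system;
\item $\A^*=\A$.
\end{enumerate}
If they hold and $T>nr$, all banks finish in round one in every economy and every sequential equilibrium. If they fail, one economy with indivisible payments and $e_i>\pb_i$ has, for every $T$, a sequential equilibrium in which no bank outside $\A^*$ pays. In either case, the banks in $\A^*$ finish in every economy and every sequential equilibrium when $T\ge nr$.
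\end{theorem}

\begin{remark}[Other coordination games]\label{rem:other}
The guarantees in Theorems~\ref{thm:chordal} and~\ref{thm:general} use only \eqref{eq:best} and the positive cost of delay. They hold in every network game in which the top action profile is best for all players. Consider also the network version of the minimum-effort game of \citet{VanHuyckEtAl1990}, with $U_i(s)=2\min_{j\in D_i\cup\{i\}}s_j-s_i$ and $\varepsilon_i\pb_i\le1$. For this game the converses, including the exact number of rounds, hold for every choice of menus. See the end of the proof of Lemma~\ref{lem:freeze}.
\end{remark}

\subsection{A real-time freeze margin}
Freeze-proofness concerns all balance sheets at once. The next result certifies a freeze for given balance sheets and arbitrary menus.

Call a set of banks a \emph{chain} if it can be listed so that each member observes all earlier members. The empty set is a chain. On a reciprocal network with receipts-only information, chains are cliques. For nonempty $C\subseteq\A$, define
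\begin{equation}\label{eq:margin}
\Gamma(C)=\max_{i\in C}\ \max_{\substack{X\subseteq O_i\cap C\\ X\text{ a chain}}}
\Bigl\{g_i+\sum_{j\in\A\setminus C}M_{ij}+\sum_{j\in X}M_{ij}\Bigr\}.
\end{equation}

\begin{proposition}[A freeze that survives every horizon]\label{prop:margin}
Suppose $\Gamma(C)<0$ and $g_j\ge1$ for every $j\in\A\setminus C$. There is $\bar\varepsilon>0$, independent of $T$ and of the menus, with the following property. If $\varepsilon_i\le\bar\varepsilon$ for all $i\in C$, some sequential equilibrium has no payment by any bank in $C$.
\end{proposition}

For a complete freeze, take $C=\A$. The margin $\Gamma(\A)$ adds to each static intercept $g_i$ the largest effect that a single chain can have on bank $i$. If no chain has more than $w$ members, then
\[
\Gamma_0\le\Gamma(\A)\le\Gamma_0+(w-1)\max_{i\ne j}M_{ij}.
\]
The static warning therefore remains informative when exposures are dispersed and chains are short.

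\section{Disclosure and the Mechanical Benchmark}\label{sec:disclosure}
\subsection{Bilateral monitoring}
Suppose an operator chooses which banks each participant monitors. The treewidth $\tw(G)$ is the least $k$ such that $G$ is a spanning subgraph of a chordal graph whose cliques have at most $k+1$ vertices.

\begin{corollary}[Monitoring capacity equals treewidth]\label{cor:treewidth}
A reciprocal network $G$ is freeze-proof for some observation sets with $\max_i|O_i|\le k$ if and only if $k\ge\tw(G)$. In that case the sets can be chosen so that $n$ rounds suffice.
\end{corollary}

The count includes a bank's own debtors if it observes them. If no bank has more than $b$ counterparties, some bank must therefore monitor at least $\tw(G)-b$ banks with which it has no link. On bounded-degree expanders this is a fixed share of the whole system.

\subsection{One public bit without intraday credit}
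Now remove credit and require $\pb_is_i^t\le e_i+z_i(s^{t-1})$. Let $\Psi_i(s)$ be the largest element of $S_i$ that does not exceed $a_i(s)/\pb_i$. Put $x^0=0$ and $x^{t+1}=\Psi(x^t)$. This is the mechanical iteration of \citet{EisenbergNoe2001}, started from zero and rounded to the menus. Since $\Psi$ is nondecreasing, every feasible path has $s^t\le x^t$. Full settlement is thus feasible exactly when $x^K=\one$ for some $K$.

Fix such a $K$. A \emph{milestone} is a pair $(i,k)$ with $1\le k\le K$, and it is \emph{passed} once $s_i\ge x_i^k$. After each round, the operator announces publicly whether some milestone was newly passed. It reveals neither the bank nor the amount, and it needs no knowledge of reserve parameters.

\begin{theorem}[A progress report implements mechanical clearing]\label{thm:public}
Take any economy on any directed network, with $O_i\supseteq D_i$ for all $i$, no intraday credit and the announcement above. If $x^K=\one$ and $T\ge nK$, every sequential equilibrium has $s^t=x^t$ in every round. Full settlement occurs at the earliest feasible time.
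\end{theorem}

The count of positive reports is a public lower bound on progress, and the induction of \citet{Gale1995} runs on this count. \citet{BasakZhou2020} likewise use repeated coarse public news to prevent runs, in a global game.

\section{Analytical Illustrations}\label{sec:illustrations}
\subsection{Dealer networks and tiered systems}
Assume receipts-only information and intraday credit. In the margin-window network of \citet{ElKaissi2026a}, a correspondent owes Dealer 1, the two dealers owe each other, and Dealer 2 owes a client. A static equilibrium delays \pounds233 million of \pounds255 million. Give the correspondent, Dealer 1, Dealer 2 and the client levels $1,2,3,4$. The correspondent has $P_i=\varnothing$, and each other set $P_i$ consists of the preceding bank, which is a debtor of $i$. By Proposition~\ref{prop:schedule}, four rounds make immediate full payment the only equilibrium outcome. The static remedy is an injection of more than \pounds10 million.

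The concentrated network of that paper has nine static equilibria. Its debtor sets are $D_1=\{2,4\}$, $D_2=\{1,3\}$, $D_3=\{1,4\}$ and $D_4=\{2,3\}$. The order $1,3,2,4$ gives $P_1=\varnothing$, $P_3=\{1\}$, $P_2=D_2$ and $P_4=D_4$. This network is also freeze-proof in four rounds.

Next consider a reciprocal version of the ideal tiered system of \citet{CraigVonPeter2014}. It has $k$ pairwise linked core banks and no links within the periphery. Put the core on levels $1,\ldots,k$ and the periphery on level $k+1$. This is a layering, so $k+1$ rounds suffice for a periphery of any size.

\subsection{Opposite outcomes at the same bank-level totals}
Let all banks have the same totals $\pb\ge\zb>0$, cash, funding law and costs. Suppose Assumption~\ref{ass:full} holds and the common intercept is $g<0$. Put $m=(1+\nu)\zb/\pb$, fix an integer $k>m/|g|$ and take $n=qk$ banks with $q\ge2$. In the static game, full payment and a complete freeze coexist under every wiring.

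If claims are spread equally over all other banks, the network is complete and $n$ rounds guarantee full payment. Now divide the banks into $q$ groups of size $k$. Delete the links within groups and spread claims equally over the remaining links. Each bank loses $k-1$ counterparties, whatever the value of $n$. Every link has $M_{ij}=m/((q-1)k)$, and the largest clique among a bank's debtors has $q-1$ members. Hence
\[
\Gamma(\A)=g+m/k<0 .
\]
For small delay costs, the complete freeze survives every horizon and all menus. The balance sheets in El Kaissi's rewiring example have $g\simeq-0.015207$ and $m\simeq1.028851$, so $k=68$ suffices.

\section{Conclusion}\label{sec:conclusion}
Whether paying first rules out a freeze depends on what followers can verify. With reciprocal links and intraday credit, receipts supply enough information for all admissible balance sheets exactly when the network is chordal. Excuse systems are the obstruction for general networks. Given enough rounds, a public progress report removes it wherever full settlement is feasible.

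Three limits remain. We assume that full payment is a static equilibrium, and do not determine what is selected otherwise. We do not characterise the freeze-proof networks when there is neither credit nor a public report. Finally, the persistent freezes rest on beliefs that attribute a surprise payment to an error by a bank in view. These beliefs are consistent, but we do not test them against forward induction. The guarantees hold under every refinement of sequential equilibrium.

\begingroup\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem[Afonso et~al.(2022)]{AfonsoEtAl2022} G.~Afonso, D.~Duffie, L.~Rigon and H.~S. Shin. How abundant are reserves? Evidence from the wholesale payment system. BIS Working Paper 1053, 2022.
\bibitem[Afonso and Shin(2011)]{AfonsoShin2011} G.~Afonso and H.~S. Shin. Precautionary demand and liquidity in payment systems. \emph{Journal of Money, Credit and Banking}, 43:589--619, 2011.
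\bibitem[Basak and Zhou(2020)]{BasakZhou2020} D.~Basak and Z.~Zhou. Diffusing coordination risk. \emph{American Economic Review}, 110:271--297, 2020.
\bibitem[Bech and Garratt(2003)]{BechGarratt2003} M.~L. Bech and R.~Garratt. The intraday liquidity management game. \emph{Journal of Economic Theory}, 109:198--219, 2003.
\bibitem[Choi et~al.(2011)]{ChoiEtAl2011} S.~Choi, D.~Gale, S.~Kariv and T.~Palfrey. Network architecture, salience and coordination. \emph{Games and Economic Behavior}, 73:76--90, 2011.
\bibitem[Chwe(2000)]{Chwe2000} M.~S.-Y. Chwe. Communication and coordination in social networks. \emph{Review of Economic Studies}, 67:1--16, 2000.
\bibitem[Craig and von Peter(2014)]{CraigVonPeter2014} B.~Craig and G.~von Peter. Interbank tiering and money center banks. \emph{Journal of Financial Intermediation}, 23:322--347, 2014.
\bibitem[Eisenberg and Noe(2001)]{EisenbergNoe2001} L.~Eisenberg and T.~H. Noe. Systemic risk in financial systems. \emph{Management Science}, 47:236--249, 2001.
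\bibitem[El~Kaissi(2026a)]{ElKaissi2026a} H.~El~Kaissi. Strategic repayment and latent fragility in financial networks: Why banks delay payments they can make. arXiv:2611.21262, 2026a.
\bibitem[El~Kaissi(2026b)]{ElKaissi2026b} H.~El~Kaissi. Liquidity commitments and strategic settlement in financial networks. arXiv:2612.19120, 2026b.
\bibitem[Fulkerson and Gross(1965)]{FulkersonGross1965} D.~R. Fulkerson and O.~A. Gross. Incidence matrices and interval graphs. \emph{Pacific Journal of Mathematics}, 15:835--855, 1965.
\bibitem[Gale(1995)]{Gale1995} D.~Gale. Dynamic coordination games. \emph{Economic Theory}, 5:1--18, 1995.
\bibitem[Gale(2001)]{Gale2001} D.~Gale. Monotone games with positive spillovers. \emph{Games and Economic Behavior}, 37:295--320, 2001.
\bibitem[Greco and Scarcello(2008)]{GrecoScarcello2008} G.~Greco and F.~Scarcello. Tree projections: Hypergraph games and minimality. In \emph{Proceedings of ICALP}, 2008.
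\bibitem[Hunter and Kreutzer(2008)]{HunterKreutzer2008} P.~Hunter and S.~Kreutzer. Digraph measures: Kelly decompositions, games, and orderings. \emph{Theoretical Computer Science}, 399:206--219, 2008.
\bibitem[Jackson and Pernoud(2024)]{JacksonPernoud2024} M.~O. Jackson and A.~Pernoud. Credit freezes, equilibrium multiplicity, and optimal bailouts in financial networks. \emph{Review of Financial Studies}, 37, 2024.
\bibitem[Jess and Kees(1982)]{JessKees1982} J.~A.~G. Jess and H.~G.~M. Kees. A data structure for parallel L/U decomposition. \emph{IEEE Transactions on Computers}, C-31:231--239, 1982.
\bibitem[Kreps and Wilson(1982)]{KrepsWilson1982} D.~M. Kreps and R.~Wilson. Sequential equilibria. \emph{Econometrica}, 50:863--894, 1982.
\bibitem[Liu(1989)]{Liu1989} J.~W.~H. Liu. Reordering sparse matrices for parallel elimination. \emph{Parallel Computing}, 11:73--91, 1989.
\bibitem[Pan(2024)]{Pan2024} X.~K. Pan. On the equivalence of synchronous coordination game and asynchronous coordination design. arXiv:2411.01879, 2024.
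\bibitem[Rosa-Garc\'ia and Kiss(2011)]{RosaGarciaKiss2011} A.~Rosa-Garc\'ia and H.~J. Kiss. Coordination structures. MPRA Paper 30463, 2011.
\bibitem[Rospuskova et~al.(2026)]{RospuskovaEtAl2026} O.~Rospuskova, O.~Tamuz and J.~Zhang. Local global games and network common learning. arXiv:2607.28821, 2026.
\bibitem[Seymour and Thomas(1993)]{SeymourThomas1993} P.~D. Seymour and R.~Thomas. Graph searching and a min-max theorem for tree-width. \emph{Journal of Combinatorial Theory, Series B}, 58:22--33, 1993.
\bibitem[Van~Huyck et~al.(1990)]{VanHuyckEtAl1990} J.~B. Van~Huyck, R.~C. Battalio and R.~O. Beil. Tacit coordination games, strategic uncertainty, and coordination failure. \emph{American Economic Review}, 80:234--248, 1990.
\end{thebibliography}
\endgroup

\appendix
\titleformat{\section}[block]{\normalfont\normalsize\centering}{Appendix \thesection:}{0.55em}{}
\numberwithin{equation}{section}
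\section{Proofs and Equilibrium Constructions}\label{app:proofs}
Statements about play hold with probability one. ``Every history'' includes histories off the equilibrium path. A count of remaining rounds includes the current one.

\subsection{Assured receipts and schedules}
\begin{lemma}[An assured bank finishes at once]\label{lem:assure}
Fix a sequential equilibrium and an information set of an unfinished bank $i$ in round $t$. Suppose that, from every history in this set, all debtors of $i$ finish by round $T$ if $i$ finishes now and the other banks follow the equilibrium. Then $i$ finishes in round $t$.
\end{lemma}
\begin{proof}
By \eqref{eq:best}, finishing now yields $U_i(\one)$ less the delay cost already incurred. A move $s_i^t<1$ yields a closing payoff of at most $U_i(\one)$ and an additional delay cost of at least $\varepsilon_i\pb_i(1-s_i^t)/T>0$. Finishing is strictly better under any belief.
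\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:schedule}]
Fix an equilibrium. We claim that, at every history opening round $\ell(i)$ at which $P_i$ has finished, bank $i$ finishes by the end of that round. Use downward induction on $\ell(i)$, and suppose $i$ is unfinished. Since $P_i\subseteq O_i$, the set $P_i$ has finished at every history in its information set.

Let $W$ be the set of banks with level above $\ell(i)$ that have a directed path to $i$ through such banks. Then $D_i\subseteq W\cup P_i$. For $j\in W$, joining paths gives $P_j\subseteq W\cup P_i\cup\{i\}$. Suppose $i$ finishes now, and consider the members $j$ of $W$ in increasing order of level. Every member of $P_j\cap W$ has level below $\ell(j)$. Hence $P_j$ has finished when round $\ell(j)$ opens, and the induction hypothesis makes $j$ finish by the end of that round. All debtors of $i$ therefore finish, and Lemma~\ref{lem:assure} proves the claim.

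Now let any one bank finish in round one while the others follow the equilibrium. Applying the claim in increasing order of level shows that every other bank $j$ finishes by round $\ell(j)$. Lemma~\ref{lem:assure} thus applies to every bank in round one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}(i)]
We show that, in a layering, $P_i$ consists of lower-level neighbours of $i$. Let $j\in P_i$ and take a shortest path from $j$ to $i$ whose intermediate banks have level above $\ell(i)$. If there are intermediate banks, choose one of highest level. Its two neighbours on the path have strictly lower levels, so they are linked and the path can be shortened. Hence $j$ is a neighbour of $i$, and $\ell(j)<\ell(i)$ because neighbours have different levels. The layering is a schedule and Proposition~\ref{prop:schedule} applies.
\end{proof}

\subsection{Consistent beliefs that sustain waiting}
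To construct a freeze, we prescribe waiting at some information sets and let a fixed point determine behaviour elsewhere. We use the familiar device of making late errors much more likely than early ones.

\begin{lemma}[No hidden breaches]\label{lem:beliefs}
Mark any collection of information sets, and call a payment at a marked set a \emph{breach}. There are consistent strategies $\sigma$ and beliefs $\mu$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=2.2em,itemsep=1pt]
\item $\sigma$ prescribes no payment at marked sets;
\item at unmarked sets, $\sigma$ uses only moves that are optimal given $\mu$ and play according to $\sigma$ elsewhere;
\item at every information set of each bank $i$, $\mu$ gives probability zero to histories containing a breach by a bank outside $O_i\cup\{i\}$.
\end{enumerate}
If never paying again is an optimal continuation against $(\sigma,\mu)$ at every marked set, then $(\sigma,\mu)$ is a sequential equilibrium.
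\end{lemma}
\begin{proof}
Let $b=\max_i|S_i|$, take $0<\zeta<1/b$ and put $\zeta_t=\zeta^{(n+1)^{T-t}}$. At a marked set in round $t$, fix probability $\zeta_t$ on each positive payment and put the remainder on no payment. Give each unmarked set its own agent, who has the bank's payoff and must put probability at least $\zeta_t$ on every available move. Strategy sets are compact and convex and payoffs are multilinear, so the agents have a Nash equilibrium. The resulting profile $\sigma^\zeta$ gives every round-$t$ move probability at least $\zeta_t$. Let $\mu^\zeta$ be its Bayesian beliefs, and let $(\sigma,\mu)$ be a subsequential limit as $\zeta\to0$.

Consistency and (a) are immediate. A move at an unmarked set that is strictly suboptimal in the limit is strictly suboptimal near the limit. It then has probability $\zeta_t$, which proves (b).

For (c), write an information set of $i$ in round $t$ as $I_1\cap\cdots\cap I_{t-1}$, where the event $I_u$ specifies $s_j^u$ for $j\in O_i\cup\{i\}$. For $u<t$, let $V_u$ be the event that some bank outside $O_i\cup\{i\}$ commits a breach in round $u$. Given the full history before round $u$, moves in that round are independent. Under $\sigma^\zeta$ we therefore have
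$\PP(V_u\mid I_1,\ldots,I_u)\le nb\zeta_u$.
A bank's available moves depend only on its own past, so $\PP(I_v\mid I_1,\ldots,I_{v-1})\ge\zeta_v^n$ for each $v<t$. It follows that
\[
\PP(V_u\mid I_1,\ldots,I_{t-1})\le\frac{nb\zeta_u}{\prod_{v=u+1}^{T}\zeta_v^n}=nb\zeta,
\]
because $n\sum_{v=u+1}^T(n+1)^{T-v}=(n+1)^{T-u}-1$. Letting $\zeta\to0$ proves (c).

For the last assertion, use backward induction on rounds. A bank's own move probabilities cancel from its Bayesian beliefs. Consistent beliefs therefore obey Bayes' rule from one of its information sets to the next, after any move of its own, whenever the next set has positive conditional probability. Suppose $\sigma_i$ is optimal in all later rounds. An optimal continuation is then obtained by choosing a best current move and following $\sigma_i$ afterwards. At an unmarked set, (b) shows that $\sigma_i$ does so. At a marked set, an optimal continuation begins with no payment, so no payment is a best current move.
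\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
For each pair $(i,X)$ in \eqref{eq:margin}, let $\bar s$ be the indicator vector of $X\cup(\A\setminus C)$. By \eqref{eq:BR}, $\Gamma(C)<0$ gives $0\le a_i(\bar s)<c_i\kappa_i(\bar s)$. Thus $c_i>0$ and
\[
\chi_i\bar G_i\bigl(a_i(\bar s)/\kappa_i(\bar s)\bigr)-\delta_i>0 .
\]
Let $\bar\varepsilon$ be the least of these finitely many numbers.

Mark an information set of $i\in C$ if the members of $O_i\cap C$ that have paid form a chain. Take $(\sigma,\mu)$ from Lemma~\ref{lem:beliefs}. Subsets of chains are chains. So whenever the members of $C$ that have paid form a chain, every member of $C$ is at a marked set. In particular, no member of $C$ pays on the path of $\sigma$. For $j\notin C$, the condition $g_j\ge1$ makes finishing strictly dominant in round $T$. By (b), these banks finish after every history.

Fix a marked set of $i\in C$, and let $X$ be the chain of members of $O_i\cap C$ that have paid. Then $X\cup\{i\}$ is a chain, with $i$ listed last. Take a history with positive belief. No member of $C$ outside $X\cup\{i\}$ has paid. Otherwise, an earliest such payment would be a breach by a bank that $i$ does not observe, contrary to (c). Whatever $i$ now does, the members of $C$ that have paid remain within $X\cup\{i\}$. All other members of $C$ thus stay at marked sets and never pay again.

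At this history, the final profile of the other banks is therefore independent of $i$'s continuation, and is at most $\bar s$. For every $s_i$ we have $R_i/\kappa_i\le a_i(\bar s)/\kappa_i(\bar s)$. By \eqref{eq:slope}, raising its final fraction by $y$ lowers $U_i$ by at least $\bar\varepsilon\pb_iy$. It saves at most $\varepsilon_i\pb_iy$ in delay costs. Never paying again is optimal, and Lemma~\ref{lem:beliefs} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}(ii)]
Give every bank a unit exponential shock, $\omega_i=\delta_i=1$, $\chi_i=\exp(1)$ and $e_i=\pb_i+1$. Then $c_i=h_i=1$, $\nu_i=\psi_i$ and Assumption~\ref{ass:full} holds. Off the cycle set $\psi_j=0$, so that $g_j=1$. On the cycle choose
\[
\psi_i>\frac{\pb_i+\zb_i}{\min_{j\in D_i}L_{ji}} .
\]
A bank $i\in C$ has exactly two neighbours in $C$, and they are not linked. Every chain $X\subseteq D_i\cap C$ omits at least one of them. The expression in braces in \eqref{eq:margin} equals $(\pb_i+z_i(\bar s)-\psi_i\Delta_i(\bar s))/\pb_i$, with $\bar s$ as in the preceding proof. It is negative because $\Delta_i(\bar s)\ge\min_{j\in D_i}L_{ji}$. Apply Proposition~\ref{prop:margin} with $\varepsilon_i=\bar\varepsilon$.
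\end{proof}

\subsection{From excuses to equilibria}
On any network, define the \emph{test economy} as follows. Each link carries one unit, and outside obligations bring every total to $\pb_i=n$. Payments are indivisible and shocks are unit exponential. Set
\[
\omega_i=\omega=\frac1{4n},\quad \psi_i=0,\quad \delta_i=\pi_i=\varepsilon_i=1,\quad \chi_i=\exp(n/\omega),\quad e_i=2n-\zb_i .
\]
Since $\zb_i\le n-1$, we have $e_i>\pb_i$. Also $h_i=n$, so Assumption~\ref{ass:full} holds with equality. Reserves are always positive, and
\[
U_i(s)=-\omega\exp\Bigl(\frac{\Delta_i-n(1-s_i)}{\omega}\Bigr)-n(1-s_i).
\]
A bank that never pays receives at least $-\omega-2n$ in \eqref{eq:payoff}. A bank that pays while one of its debtors never does receives at most $-\omega\exp(1/\omega)$. The latter is strictly smaller, because
\begin{equation}\label{eq:weakest}
\omega\bigl(\exp(1/\omega)-1\bigr)\ge1+\frac1{2\omega}>2n .
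\end{equation}

The next lemma covers finite and unbounded horizons together. A group $F$ can stay frozen for any number of rounds below its rank $d(F)$.

\begin{lemma}[Ranked excuses sustain a freeze]\label{lem:freeze}
Let $\F$ be a family of nonempty sets of banks, and let $d:\F\to\{1,2,\ldots\}\cup\{\infty\}$ be nondecreasing under inclusion. Suppose that:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item $E\cup F'\in\F$ whenever $E,F'\in\F$ and $F'$ contains a debtor of a member of $E$;
\item if $i\in F\in\F$ and $d(F)\ge2$, there is an excuse $F'\in\F$ for $i$ in $F$ with $d(F')\ge d(F)-1$.
\end{enumerate}
If $F_0\in\F$ and $d(F_0)>T$, the test economy has a sequential equilibrium in which no member of $F_0$ pays.
\end{lemma}
\begin{proof}
Call a sequence $F_1\supseteq\cdots\supseteq F_t$ in $\F$ \emph{admissible} if $d(F_u)\ge T-u+2$ for all $u\le t$. Mark an information set of $i$ in round $t$ if there is an admissible sequence with $i\in F_t$ such that
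\begin{equation}\label{eq:witness}
\text{for each }u\le t,\text{ no member of }F_u\cap(O_i\cup\{i\})\text{ paid before round }u .
\end{equation}
This depends only on $i$'s information. Take $(\sigma,\mu)$ from Lemma~\ref{lem:beliefs}. We use the following consequence of the definition.
\begin{itemize}[leftmargin=2.2em]
\item[$(*)$] If $F_1,\ldots,F_t$ is admissible and, for each $u\le t$, no member of $F_u$ paid before round $u$, then every member of $F_t$ is at a marked set in round $t$.
\end{itemize}
Applying $(*)$ round by round to the constant sequence $F_0$ shows that no member of $F_0$ pays on the path of $\sigma$.

Fix a marked set of $i$ in round $t$, with its sequence $F_1,\ldots,F_t$. Since $d(F_t)\ge T-t+2\ge2$, there is an excuse $F'\in\F$ for $i$ in $F_t$ with $d(F')\ge T-t+1$. Put $E_u=F_u\cup F'$. By (i) and the monotonicity of $d$, the sequence $E_1,\ldots,E_t$ is admissible. By \eqref{eq:excuse},
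\begin{equation}\label{eq:same}
E_u\cap(O_i\cup\{i\})=F_u\cap(O_i\cup\{i\}).
\end{equation}

Take a history with positive belief. We show by induction on $u\le t$ that no member of $E_u$ paid before round $u$. This is vacuous for $u=1$. Suppose it holds up to some $u<t$. The members of $E_{u+1}\subseteq E_u$ have not paid before round $u$, and by $(*)$ they are at marked sets in that round. Those outside $O_i\cup\{i\}$ do not pay in it, by Lemma~\ref{lem:beliefs}(c). The others do not pay in it, by \eqref{eq:witness} and \eqref{eq:same} at $u+1$. This completes the induction.

All members of $F'\subseteq E_t$ are thus at marked sets in round $t$ and have paid nothing. Since $i\notin F'$, they follow $\sigma$ and do not pay. The extended sequence $E_1,\ldots,E_t,F',\ldots,F'$ is admissible. By $(*)$, they remain at marked sets in every later round, whatever $i$ does. As $F'$ meets $D_i$, some debtor of $i$ never pays.

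Compare any continuation of $i$ with never paying, using the same randomisation for the other banks. The two plays coincide unless $i$ pays. If it does pay, \eqref{eq:weakest} shows that it is worse off. Never paying is optimal, and Lemma~\ref{lem:beliefs} completes the proof.

Payoffs and indivisibility entered only in the last paragraph. In the game of Remark~\ref{rem:other}, with any menus, a debtor that never pays makes $U_i=-s_i^T$. Paying saves at most $\varepsilon_i\pb_is_i^T\le s_i^T$ in delay costs. Never paying is again optimal, so the lemma holds for that game too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Rules are followed.} Fix any economy and equilibrium. We prove the following by induction on $k$: from every history at which $Z$ has finished and at least $nk$ rounds remain, all of $\cl_k(Z)$ finishes. For $k=0$ this holds because $\cl_0(Z)=Z$.

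Assume it for $k$, and let $(X,i)\in\Rul_{k+1}$. Suppose $X$ has finished, $i$ has not, and at least $nk+1$ rounds remain. Since $X\subseteq O_i$, this is true throughout $i$'s information set. If $i$ finishes now, the induction hypothesis makes $\cl_k(X\cup\{i\})\supseteq D_i$ finish. By Lemma~\ref{lem:assure}, $i$ finishes now. Starting with at least $n(k+1)$ rounds, every applicable rule in $\Rul_{k+1}$ is therefore followed in each of the next $n$ rounds. Applying all rules $n$ times generates $\cl_{k+1}(Z)$, which completes the induction.

Hence $\A^*$ finishes whenever $T\ge nr$, and (iii) implies (i). If $\A^*=\A$ and $T>nr$, all banks finish after every first-round history. Lemma~\ref{lem:assure} then makes all of them finish in round one.

\emph{An excuse system gives a freeze.} An excuse for $i$ in $F$ is also an excuse for $i$ in any superset of $F$. The nonempty unions of members of an excuse system therefore form an excuse system. Apply Lemma~\ref{lem:freeze} to this family with $d\equiv\infty$. For every $T$ and every member $F_0$, the test economy has an equilibrium in which $F_0$ pays nothing. Thus (i) implies (ii).

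\emph{A failed test gives an excuse system.} Suppose $\A^*\ne\A$. Let $\F$ consist of the nonempty sets $F$ with $\cl_r(\A\setminus F)=\A\setminus F$. It contains $\A\setminus\A^*$. Take $i\in F\in\F$ and put $X=O_i\setminus F$. The closed set $\A\setminus F$ contains $X$ but not $i$, so $(X,i)\notin\Rul_r=\Rul_{r+1}$. By \eqref{eq:rules}, the set $F'=\A\setminus\cl_r(X\cup\{i\})$ meets $D_i$. It belongs to $\F$, omits $i$ and satisfies $F'\cap O_i\subseteq F$. Hence $\F$ is an excuse system, and (ii) implies (iii). The preceding step with $F_0=\A\setminus\A^*$ gives the remaining assertion.
\end{proof}

\subsection{The exact number of rounds}
In this subsection $G$ is reciprocal and $O_i=D_i$. Connected sets are nonempty, and $\partial K$ denotes the banks outside $K$ that have a neighbour in $K$. The difficulty is that a bank may be willing to lead while overestimating the frozen group. Step 3 shows that this never saves a round. Its enlargement argument is in the spirit of the monotonicity proof of \citet{GrecoScarcello2008} for pursuit games.

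\begin{proof}[Proof of Theorem~\ref{thm:chordal}(iii)]
\emph{Step 1: ranks.} Let $\F=\F_0$ be the family of connected sets. Let $\F_{\tau+1}$ consist of the connected sets in which every member has an excuse belonging to $\F_\tau$. By induction these families decrease. Put $d(F)=\min\{\tau:F\notin\F_\tau\}$, with $\min\varnothing=\infty$. Then
\begin{equation}\label{eq:rank}
d(F)=1+\min_{i\in F}\ \max\{d(F'):F'\text{ is a connected excuse for }i\text{ in }F\},
\end{equation}
with $\max\varnothing=0$.

Each $\F_\tau$ is closed under connected supersets. This is clear for $\tau=0$. Suppose it holds for $\tau$, and let $F\in\F_{\tau+1}$ lie in a connected set $E$. Members of $F$ keep their excuses in $E$. For $i\in E\setminus F$, the component of $E\setminus\{i\}$ that contains $F$ includes a neighbour of $i$, so it is an excuse for $i$ in $E$. It belongs to $\F_\tau$ because $F$ does. Hence $E\in\F_{\tau+1}$.

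Thus $d$ is nondecreasing. Two connected sets joined by a link have a connected union. Together with \eqref{eq:rank}, this verifies the hypotheses of Lemma~\ref{lem:freeze}. It remains to prove that $\hgt(G)\le T$ if every component of $G$ has rank at most $T$.

\emph{Step 2: a bank that sees the whole boundary.} Let $K$ be connected, $v\in K$ and $\partial K\subseteq D_v$. A connected excuse for $v$ in $K$ meets $D_v$, and does so only inside $K$. It therefore meets $K$ and avoids $\partial K\cup\{v\}$, so it lies in $K\setminus\{v\}$. Hence
\begin{equation}\label{eq:inside}
d(K)\le1+\max\{d(J):J\subseteq K\setminus\{v\}\text{ connected}\}.
\end{equation}

\emph{Step 3: tight sets.} Call a connected set $K$ \emph{tight} if $d(K)<\infty$ and no connected $K^*\supsetneq K$ has both $\partial K^*\subseteq\partial K$ and $d(K^*)\le d(K)$. Let $K$ be tight and let $v$ attain the minimum in \eqref{eq:rank}. We claim that $\partial K\subseteq D_v$, and that each component $J$ of $K\setminus\{v\}$ is tight with $d(J)\le d(K)-1$.

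Delete $D_v\setminus K$ from $G$, and let $\widehat K$ be the component that contains $K$. Then $\partial\widehat K\subseteq D_v\setminus K\subseteq\partial K$. Since $\widehat K\cap D_v=K\cap D_v$, bank $v$ has the same excuses in $\widehat K$ as in $K$. So $d(\widehat K)\le d(K)$. Tightness gives $\widehat K=K$, and therefore $\partial K\subseteq D_v$.

Each component $J$ of $K\setminus\{v\}$ is an excuse for $v$ in $K$, so $d(J)\le d(K)-1$. Suppose $J$ is not tight. Then some connected $J^*\supsetneq J$ satisfies
\[
\partial J^*\subseteq\partial J\subseteq\partial K\cup\{v\},\qquad d(J^*)\le d(J)\le d(K)-1 .
\]
If $v\in J^*$, then $\partial J^*\subseteq\partial K$. The connected set $K$ meets $J^*$ and avoids its boundary, so $K\subseteq J^*$. This contradicts the monotonicity of $d$.

Hence $v\notin J^*$. The set $K^*=K\cup J^*$ is connected. It strictly contains $K$, since otherwise $J^*$ would be a connected subset of $K\setminus\{v\}$ strictly containing the component $J$. Also $\partial K^*\subseteq\partial K\subseteq D_v$. Because $\partial J^*$ avoids $K\setminus\{v\}$, every connected subset of $K^*\setminus\{v\}$ lies in $J^*$ or in $K\setminus\{v\}$. In both cases its rank is at most $d(K)-1$. Applying \eqref{eq:inside} to $K^*$ gives $d(K^*)\le d(K)$. This contradicts the tightness of $K$ and proves the claim.

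\emph{Step 4: a layering.} Suppose every component of $G$ has rank at most $T$. We process sets recursively. A set $K$ processed at depth $u$ is tight, has $d(K)\le T-u+1$, and has a boundary that is a clique of banks with levels below $u$. The components of $G$ satisfy these conditions at depth one. To process $K$, choose $v$ as in Step 3, give it level $u$, and process each component $J$ of $K\setminus\{v\}$ at depth $u+1$. The conditions persist by Step 3, since $\partial J$ lies in the clique $\partial K\cup\{v\}$.

Every bank receives a level, and levels are at most $T$ because ranks are at least one. The neighbours of $v$ inside $K$ receive higher levels. Its other neighbours form the clique $\partial K$ and have lower levels. This is a layering, so $\hgt(G)\le T$.
\end{proof}

\subsection{Disclosure}
\begin{proof}[Proof of Corollary~\ref{cor:treewidth}]
Suppose $\tw(G)\le k$. Take a chordal supergraph on the same banks whose cliques have at most $k+1$ members, and a layering of it with at most $n$ levels. Let $O_i$ be the lower-level neighbours of $i$ in the supergraph. They form a clique with $i$, so $|O_i|\le k$. The sets $P_i$ in $G$ are contained in the corresponding sets in the supergraph. By the proof of Theorem~\ref{thm:chordal}(i), the layering is a schedule, and Proposition~\ref{prop:schedule} applies.

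Suppose $\tw(G)>k$ and $|O_i|\le k$ for all $i$. By the duality theorem of \citet{SeymourThomas1993}, there is a family $\mathcal B$ of connected sets, any two of which intersect or are joined by a link, such that no set of at most $k+1$ banks meets them all. Let $\F$ consist of the connected sets that contain a member of $\mathcal B$. For $i\in F\in\F$, choose $Z\in\mathcal B$ disjoint from $O_i\cup\{i\}$. The set $F\cup Z$ is connected. Let $F'$ be the component of $(F\cup Z)\setminus\{i\}$ that contains $Z$. It belongs to $\F$, includes a neighbour of $i$ and satisfies $F'\cap O_i\subseteq F$. So $\F$ is an excuse system, and Theorem~\ref{thm:general} shows that the network is not freeze-proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
Call a history \emph{on track} if the number of positive announcements plus the number of remaining rounds is at least $nK$. Every bank knows whether this holds, and it holds initially. Fix an equilibrium. We prove by backward induction that, from every history on track, play iterates $\Psi$ and ends at $\one$. With no rounds remaining, all $nK$ milestones have been passed, so the state is $\one$.

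Consider a history on track that opens round $t$ at state $s$. If $s=\one$, there is nothing to prove. Each bank knows $s_i$ and $\Psi_i(s)$ because it observes its debtors.

Suppose that, at every history in bank $i$'s information set, its move to $\Psi_i(s)$ is followed by a positive announcement when the others follow the equilibrium. Then $i$ makes that move. Indeed, fix a history in the set and the others' current moves. By the induction hypothesis, the move to $\Psi_i(s)$ is followed by iteration of $\Psi$ and ends at $\one$. Since $\Psi$ is nondecreasing, this path dominates every feasible path that starts with a smaller move by $i$. It has a strictly lower delay cost and, by \eqref{eq:best}, the highest closing payoff.

This argument applies first to every bank for which the move to $\Psi_i(s)$ passes a new milestone. Such a bank exists at every state $s\ne\one$. To see this, let $k<K$ be the largest index with $s\ge x^k$. Then $\Psi(s)\ge x^{k+1}$, while $s_j<x_j^{k+1}$ for some $j$.

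Now take any other unfinished bank. Every history in its information set is on track and has a state different from $\one$. At each such history, another bank therefore passes a new milestone in equilibrium. The argument applies to this bank as well. Hence $s^t=\Psi(s)$, the announcement is positive and the next history is on track. This completes the induction. Applying it to the initial history gives $s^t=x^t$ for all $t$.
\end{proof}

\end{document}
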